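# Exact Function Values with Inexact Gradients: Quadratic Oracle Complexity in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimization of an $L$-smooth, $\mu$-strongly convex function on $\mathbb R^n$ when function values are exact and gradients carry a relative error $\alpha$ and an absolute error $\delta$. Exact gradients give accuracy $\varepsilon$ in $\mathcal O(n\log(\kappa/\varepsilon))$ calls, where $\kappa=L/\mu$, and values alone give it in $\mathcal O(n^2\log(\kappa/\varepsilon))$ calls. We show that the mixed oracle passes from the first regime to the second near $\alpha=\kappa^{-1/2}$. Once $\alpha\sqrt\kappa$ exceeds a fixed power of $n\log(\kappa/\varepsilon)$, every randomized method needs $\Omega(n^2\log(1/\varepsilon)/\log n)$ calls. For larger, still polynomial, condition numbers, this many function values are necessary even if each comes with polynomially many free inexact gradients. The proof is a black-box reduction that simulates an inexact gradient at an amortized cost of $\mathcal O(1)$ function values.

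## 1. Introduction

The adaptive methods of Vasin, Tyurin and Gasnikov [1] take their directions from an inexact gradient and test them with exact function values. In finite dimension the values can do much more, since each extra value recovers one directional derivative to any precision. One might therefore expect that a few values suffice to correct a gradient whose leading digits are already right. This paper asks how many calls the mixed oracle actually requires. For ill-conditioned problems it turns out to be nearly optimal to discard the gradients altogether.

The problem is
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is $\mu$-strongly convex and $L$-smooth:
$$\frac\mu2\|x-y\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac L2\|x-y\|^2 .\tag{2}$$
Norms without a subscript are Euclidean. The minimizer lies within distance $R$ of a given point $x^0$. An *$\varepsilon$-solution* is a point with $f(x)-f^*\le\varepsilon$. We always assume $0<\varepsilon\le\mu R^2$ and write
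$$\kappa=L/\mu,\qquad \mathcal L=1+\ln(LR^2/\varepsilon).$$

A value call returns $f(x)$. A gradient call returns $\widetilde\nabla f(x)$, where the map $\widetilde\nabla f$ obeys the composite error bound of [1]:
$$\|\widetilde\nabla f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\delta,\qquad 0\le\alpha<1,\quad\delta\ge0.\tag{3}$$
The case $\delta=0$ is Polyak's relative error [2].

An *$(N_0,N_1)$-method* makes at most $N_0$ value calls and $N_1$ gradient calls on every history. It may be randomized, knows all parameters, and is not restricted to a linear span. All maps are Borel. A method is *successful* if it returns an $\varepsilon$-solution with probability at least $2/3$ for every pair $(f,\widetilde\nabla f)$ as above. Let $N^*$ be the least $N_0+N_1$ of a successful method.

Dimension-free upper bounds of order $(\sqrt\kappa+\alpha^2\kappa)\mathcal L$, for $\alpha\le1/3$ and $\varepsilon\gtrsim\delta^2/\mu$, are proved in [1, 3]. The lower bound of Vasin and Gasnikov [4] concerns $N$ steps of a linear-span method in dimension $2N+2$, so it is at most linear in $n$. For exact gradients, Obozov and Gasnikov [5] determine the complexity in every dimension. It equals $\Theta(n\mathcal L)$ when $\kappa\ge n^4$ and $n\ge2$. To our knowledge, no larger lower bound was known for the mixed oracle in this range.

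For values alone, nearly quadratic lower bounds are proved in [6, 7] for nonsmooth objectives, and Dorn et al. [8] prove $\Omega(n^2)$ for quadratics. The latter paper also allows exact gradients in one block of variables. This does not cover relative error, because a method can minimize over that block, after which (3) forces the oracle to disclose the other one.

**Contributions.** We raise the lower bound for the mixed oracle by a factor $n/\ln n$, to within $\mathcal O(\ln n)$ of the cost of using values alone (Theorem 2.2). The bound on the number of values persists when gradients are cheaper by any fixed power of $n$ (Theorem 2.1). Both statements come from a reduction that applies to arbitrary smooth strongly convex objectives (Theorem 3.1). Upper bounds (Theorem 4.1) show that the exponent in the threshold $\alpha\approx\kappa^{-1/2}$ is exact and that the transition takes a range of $\alpha\sqrt\kappa$ polynomial in $n$.

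**Organization.** Section 2 states the lower bounds, Section 3 the reduction, and Section 4 the upper bounds. Appendix A contains auxiliary lemmas, Appendix B the main construction, and Appendices C and D the remaining proofs. The letters $c,C$ denote positive absolute constants.

## 2. Lower bounds

The first result counts the two kinds of calls separately. It needs no absolute error.

**Theorem 2.1.** *For every integer $k\ge1$ there are $c_k,C_k,n_k>0$ with the following property. If $n\ge n_k$ and*
$$\alpha^{2^k-1}\sqrt\kappa\ge(n\mathcal L)^{C_k},$$
*then every successful $(N_0,N_1)$-method satisfies*
$$N_0+\frac{N_1}{n^{k-1}}\ge c_k\,n^2\left(1+\frac{\ln(\mu R^2/\varepsilon)}{\ln n}\right).$$

Thus $n^{k-1}$ free gradients per function value change only the constant. The case $k=1$ determines the total complexity up to a factor $\ln n$.

**Theorem 2.2.** *Let $n\ge n_1$, $\varepsilon\le\mu R^2/\kappa$ and $\alpha\sqrt\kappa\ge(n\mathcal L)^{C_1}$. Then*
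$$c\,\frac{n^2\mathcal L}{\ln n}\le N^*\le C\,n^2\mathcal L,$$
*and the upper bound is attained without gradient calls.*

For example, take $\kappa=2^n$, $\varepsilon=\mu R^2/\kappa$, $\delta=0$ and $\alpha=\kappa^{-\gamma}$, with $\gamma>0$ fixed and $n$ large. If $\gamma>1/2$, then $N^*=\Theta(n\mathcal L)$ by Theorem 4.1 and [5]. If $\gamma<1/2$, then $N^*$ equals $n^2\mathcal L$ up to a factor $\mathcal O(\ln n)$. In particular, errors with $1/4<\gamma<1/2$ leave the accelerated rate of [1] intact, yet they remove almost the whole advantage of gradients over values.

The absolute component has a similar effect below the error floor $\delta^2/\mu$, for a simpler reason.

**Theorem 2.3.** *Let $n\ge C$, $\kappa\ge Cn^2$ and $\varepsilon\le\varepsilon_0:=\min\{\mu R^2,\ c\,\delta^2/(\mu n^4)\}$. For any $\alpha$ and $N_1$, every successful method satisfies*
$$N_0\ge c\,n^2\left(1+\frac{\ln(\varepsilon_0/\varepsilon)}{\ln n}\right).$$

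## 3. Simulation of inexact gradients

Normalize $x^0=0$ and $\mu=R=1$, and denote the resulting class by $\mathcal F(n,\kappa)$. In this section $\delta=0$. It is convenient to allow *adaptive oracles*, whose replies satisfy (3) but may depend on the previous calls. Lemma A.2 transfers the lower bounds back to fixed maps.

Given $h\in\mathcal F(d,\kappa)$, we add $m$ variables $z$ and put
$$f(y,z)=h(y)+W(y,z),\qquad W(y,z)=\frac{4\kappa}{\alpha}(\|y\|-2)_+^2+V(y,Kz),\qquad K=\frac{Z^{39}\kappa}{\alpha}.\tag{4}$$
Here $Z$ is a large integer and $V$ is a random function independent of $h$, built in Appendix B. It is a valley whose floor has constant height and bends at each of the scales $\ell_j=Z^{-11j}$. Every point has a *depth* $j\in\{0,\dots,Z\}$, which counts the scales at which it has located the floor.

Away from the floor, the gradient in $z$ is so large that an outdated value of $\nabla h$ is within the permitted error. Locating the floor in a new place takes about $m$ calls, even with exact values and gradients of $V$. So a new gradient of $h$ is needed only about once in $m$ calls.

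> **Algorithm 1.** Simulation of an $(N_0,N_1)$-method $\mathcal A$.
>
> 1. Draw $V$, start an empty list of *anchors*, and run $\mathcal A$ on the function (4).
> 2. At a value call $(y,z)$, query $h(y)$ and return $h(y)+W(y,z)$.
> 3. At a gradient call $(y,z)$, let $j$ be the depth of $(y,Kz)$. Return $(g,0)+\nabla W(y,z)$, where $g$ is chosen as follows.
>    - If $j=0$, set $g=0$.
>    - If $j\ge1$ and some anchor $y'$ has $\|y-y'\|_\infty\le2Z\ell_{j-1}$, take the vector stored at the earliest such anchor.
>    - Otherwise make $y$ an anchor, query $g=\widetilde\nabla h(y)$ and store it. If $\|g\|\le\sqrt\varepsilon$, stop and output $y$.
> 4. If the number of anchors is about to exceed $5(N_0+N_1)/m$, give up. Otherwise output the $y$-part of the output of $\mathcal A$.

**Theorem 3.1.** *Let $\alpha\in(0,1)$, $\varepsilon\in(0,1]$, and let $Z$ be an integer with*
$$Z\ge\max\{C,\ d,\ m,\ N_0+N_1,\ \ln(\kappa/(\alpha\varepsilon))\}.$$
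*Suppose an $(N_0,N_1)$-method finds an $\varepsilon$-solution on $\mathcal F(d+m,\ Z^{92}\kappa^2/\alpha^2)$ with probability at least $p$, for every adaptive oracle with error $\alpha$. Then Algorithm 1 is an*
$$\bigl(N_0,\ 5(N_0+N_1)/m\bigr)\text{-method}$$
*that finds an $\varepsilon$-solution on $\mathcal F(d,\kappa)$ with probability at least $p-1/Z$, for every adaptive oracle with error $\alpha/8$.*

For $m=d$, replacing the remaining gradients by finite differences leaves at most $11(N_0+N_1)$ values. The factor $\ln n$ in Theorem 2.2 therefore comes entirely from the value-only bound in Lemma A.4.

**Remark 3.1.** Several ingredients have precedents. Nested hard instances go back to Nemirovsky and Yudin [9] and appear in [5, 8]. Local smoothing of a maximum is used in [10], and [5] uses random offsets to limit how many terms a smoothed maximum discloses. A barrier that makes informative gradients expensive appears in the memory lower bound of [11]. Here the offsets are renewed as $y$ moves, at every scale, while joint convexity is preserved. This prevents a method from following the valley after finding it once.

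## 4. Cutting-plane methods

Parts (a) and (b) below are forms of the known stability of cutting planes under oracle errors; compare [5, 12]. Part (c) applies the method CE-AIGM of [1] to a Moreau envelope, in the spirit of [13], and computes proximal points by cutting planes. Only oracle calls are counted.

**Theorem 4.1.** *Deterministic methods attain the following bounds.*

*(a) For all $\alpha$ and $\delta$, one has $N^*=\mathcal O(n^2\mathcal L)$, with $N_1=0$.*

*(b) If $\alpha\sqrt\kappa\le1/2$ and $\varepsilon\ge18\delta^2/\mu$, then $N^*=\mathcal O(n\mathcal L)$.*

*(c) If $\alpha\le\kappa^{-1/4}/18$ and $\varepsilon\ge C\delta^2/\mu$, then $N^*=\mathcal O\bigl(n(1+\alpha\sqrt\kappa)\mathcal L^2\bigr)$.*

**Remark 4.1.** By (c), the power of $n$ in the hypothesis of Theorem 2.2 cannot be smaller than one. Our proof gives $C_1=145$, which we have not optimized. The complexity for $1\ll\alpha\sqrt\kappa\ll(n\mathcal L)^{C_1}$ remains open, and this range includes the limit $\varepsilon\to0$ at fixed $\kappa$. We also do not know whether the factor $\ln n$ can be removed.

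## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been formally verified.

## Appendix A. Miscellaneous lemmas

We fix two smooth functions whose first and second derivatives are bounded by absolute constants.

- The radial cutoff $\zeta$ takes values in $[0,1]$, equals $1$ on the unit ball, and vanishes outside the ball of radius $2$.
- The function $\omega:\mathbb R\to\mathbb R$ is convex and nondecreasing, with $\omega(t)=3/4$ for $t\le1/2$ and $\omega(t)=t$ for $t\ge1$. A mollification of $\max\{t,3/4\}$ will do.

On $\mathcal F(n,\kappa)$ we have $f(x)-f^*\le\frac12\|\nabla f(x)\|^2$, so
$$\|\nabla f(x)\|\le\tfrac54\sqrt\varepsilon\quad\Longrightarrow\quad x\text{ is an }\varepsilon\text{-solution}.\tag{5}$$

**Lemma A.1.** *An $(N_0,N_1)$-method for $\mathcal F(n,\kappa)$ with relative error $\alpha>0$ can be replaced by an $(N_0+(n+1)N_1,\,0)$-method with the same success guarantee.*

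*Proof.* Forward differences with a small step give, from $n+1$ values, a vector $g$ with $\|g-\nabla f(x)\|\le\alpha\sqrt\varepsilon/4$. If $\|g\|\le\sqrt\varepsilon$, output $x$, which is correct by (5). Otherwise $\|\nabla f(x)\|\ge\frac34\sqrt\varepsilon$, and $g$ is an admissible reply. ∎

**Lemma A.2.** *Let an $(N_0,N_1)$-method be successful on $\mathcal F(n,\kappa)$ for all fixed maps with relative error $\alpha>0$, and let $Z\ge\max\{1,N_1\}$. Then some $(N_0,N_1)$-method succeeds with probability at least $3/5$ for all adaptive oracles with error $\alpha'=\alpha/(150nZ)$.*

*Proof.* Let $[x]$ be the rounding of $x$ to a grid so fine that $\kappa\|x-[x]\|\le\alpha\sqrt\varepsilon/8$. Let $U(g)$ be the uniform law on the ball with center $g$ and radius $\alpha\|g\|/4$.

Given $f$, define a random map independently on each grid cell. Put $g=\nabla f([x])$. If $\|g\|<\sqrt\varepsilon/2$, the map equals $\nabla f$ on the cell. Otherwise it is a constant drawn from $U(g)$, and its error is at most $\alpha\|g\|/2\le\alpha\|\nabla f(x)\|$. Every realization is admissible, so the given method succeeds with probability at least $2/3$.

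The new method answers a gradient call at $x$ by querying the adaptive oracle at $[x]$. If the reply $g'$ has norm at most $\sqrt\varepsilon$, it outputs $[x]$, which is correct by (5). This always happens when $\|g\|<\sqrt\varepsilon/2$. Otherwise it passes on a sample from $U(g')$, and reuses that sample for later calls in the same cell.

Put $r=\alpha\|g\|/4$ and $\tau=5\alpha'/\alpha$. The supports of $U(g)$ and $U(g')$ both lie between the balls of radii $(1-\tau)r$ and $(1+\tau)r$ about $g$. Their total variation distance is therefore at most $2n\tau=1/(15Z)$. With probability at least $14/15$, the two runs can be coupled to agree until the new one stops. Finally, $2/3-1/15=3/5$. ∎

The only external lower bound that our proofs use is [8, Corollary 2.4], on its quadratic subclass, with $L=d^2$ and $\mu=R=\varepsilon=1$.

**Lemma A.3 (Dorn et al.).** *Let $d\ge6$. Let $\mathcal Q$ be the set of quadratics on $\mathbb R^d$ with $I\preceq\nabla^2q\preceq d^2I$ and minimizer in the unit ball. A randomized method that uses only values, and finds a $1$-solution of every $q\in\mathcal Q$ with probability at least $2/3$, needs at least $d^2/4096$ values.*

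**Lemma A.4.** *There is an absolute constant $C_0$ such that the following holds for $d\ge C_0$ and $\varepsilon\le1$. Suppose an $(N,0)$-method finds an $\varepsilon$-solution with probability at least $1/2$ for every $h\in\mathcal F(d,C_0d^2)$ satisfying $\sup_y\|\nabla h(y)-32y\|\le C_0d^2$. Then*
$$N\ge c\,d^2\bigl(1+\ln(1/\varepsilon)/\ln d\bigr).$$

*Proof.* **One stage.** Let $q\in\mathcal Q$ have Hessian $A$ and minimizer $a$. The set $E_q=\{q\le q(a)+1\}$ lies within distance $\sqrt2$ of $a$. Define
$$\varphi(y)=8d\sqrt{q(y)-q(0)+d^2}=8d\sqrt{s+\tfrac12(y-a)^\top A(y-a)},\qquad s\in[d^2/2,d^2].$$
This function is convex and minimized at $a$. Its gradient and Hessian have norms at most $8d^2$.

Let $b$ minimize $\frac12\|y\|^2+\varphi(y)$. Then $\|b\|\le\|a\|\le1$ and $\nabla\varphi(b)=-b$, so
$$D(y):=\varphi(y)-\varphi(b)+\langle b,y-b\rangle\ge0.$$
On $\partial E_q$ we have $D(y)-D(a)\ge8d/(2d+1)-\sqrt2>1$. By convexity, $D>1$ outside the interior of $E_q$. Also, $D\le4/9$ on the *core* $\{\|y-b\|\le1/(3d)\}$.

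With $R_1=Cd^2$, put
$$P_q(y)=\zeta(y/R_1)\,\bigl[\varphi(y)-D(y)+\omega(D(y))\bigr].$$
The bracket is convex, since $\varphi-D$ is affine. It equals $\varphi$ outside $E_q$, and on the core it is affine with gradient $-b$. Its gradient and Hessian are $\mathcal O(d^2)$, because $\|\nabla D\|^2\le16d^2D$. The Hessian terms containing derivatives of $\zeta$ are $\mathcal O(d^2/R_1)$. For large $C$ we obtain
$$-\tfrac12I\preceq\nabla^2P_q\preceq\mathcal O(d^2)I,\qquad\|\nabla P_q\|=\mathcal O(d^2).$$
Outside $E_q$, the value $P_q(y)$ is determined by $y$, $q(y)$ and $q(0)$.

**Nesting.** Let $\rho=1/(7dR_1)$ and $J=1+\lfloor\ln(1/\varepsilon)/(2\ln(1/\rho))\rfloor$. For $q_0,\dots,q_{J-1}\in\mathcal Q$, with corresponding points $b_j$, put $o_0=0$ and $o_{j+1}=o_j+\rho^jb_j$. Define
$$G(y)=\tfrac12\|y\|^2+\sum_{j<J}\rho^{2j}P_{q_j}\bigl((y-o_j)/\rho^j\bigr),\qquad E_j=o_j+\rho^jE_{q_j}.$$
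The ball of radius $2R_1\rho^{j+1}$ about $o_{j+1}$ contains $E_{j+1}$ and the support of summand $j+1$. This ball lies in the rescaled core of stage $j$, which lies in $E_j$. Thus at most one summand has a nonzero Hessian at any point, and $G$ is $\frac12$-strongly convex and $\mathcal O(d^2)$-smooth.

On the core of stage $j$, the quadratic term and the summands up to $j$ add up to $\frac12\|y-o_{j+1}\|^2$ plus a constant. So the minimizer of $G$ is $o_J$, and $\|o_J\|\le2$. Moreover, $G-G^*\ge\rho^{2(J-1)}/4\ge\varepsilon/4$ on $\partial E_{J-1}$, and hence outside $E_{J-1}$.

The function $h(y)=8G(2y)$ belongs to the class in the lemma. Run the method three times and query the three outputs. This gives a method with $3(N+1)$ values of $G$ that queries a point of $E_{J-1}$ with probability at least $7/8$.

**Choice of the stages.** Let $\tau_j$ be the index of the first query in $E_j$, and put $\tau_{-1}=1$ and $T=\lfloor d^2/5000\rfloor$. The event
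$$B_j=\{\tau_j<\infty,\ \tau_j-\tau_{j-1}<T\}$$
depends only on the random seed and on $q_0,\dots,q_j$.

Fix $q_0,\dots,q_{j-1}$ and consider the following method for an unknown $q_j$. Simulate the run up to time $\tau_{j-1}$, which needs no values of $q_j$. Answer the next $T$ queries by the formula valid outside $E_j$. Among these queries, suitably rescaled, output the one with the least value of $q_j$.

This method uses at most $T+1<d^2/4096$ values and succeeds on $B_j$. By Lemma A.3, we can choose $q_j$ so that $\mathbb P(B_j)<2/3$.

Make these choices in order. When $\tau_{J-1}<\infty$, at most $3(N+1)/T$ of the events $B_j$ fail. Taking expectations gives $J/3\le J/8+3(N+1)/T$, which proves the lemma. ∎

## Appendix B. Random valley

Throughout, $Z\ge\max\{d,m\}$ is an integer larger than a suitable absolute constant, and
$$\sigma=Z^{-10},\qquad s=Z^{-15},\qquad\ell_j=Z^{-11j},\qquad r_j=s\ell_j .$$

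We begin with a random field of finite range. Let $\Gamma$ be the union of the $d+1$ grids $\mathbb Z^d+\frac{a}{d+1}(1,\dots,1)$, $a=0,\dots,d$. Take a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(-\frac12,\frac12)$, equal to $1$ for $|t|\le\frac12-\frac1{2(d+1)}$, and with $|\chi'|\le Cd$ and $|\chi''|\le Cd^2$. Define $\phi:\mathbb R^d\to\mathbb R^m$ by
$$\phi_i(y)=\sum_{\gamma\in\Gamma}\xi_{\gamma,i}\prod_{\nu=1}^d\chi(y_\nu-\gamma_\nu),$$
where the $\xi_{\gamma,i}$ are independent and uniform on $[-Z^{-7},Z^{-7}]$.

**Lemma B.1.** *For every $y$:*

*(i) $\|\phi(y)\|_1\le\frac12$, $\|\phi(y)\|^2\le\sigma$, and the first two derivatives of $\phi$ have norms at most $1$;*

*(ii) near $y$, the function $\phi_i$ depends only on the $\xi_{\gamma,i}$ with $\|y-\gamma\|_\infty<\frac12$;*

*(iii) $\phi_i(y)$ has a density bounded by $Z^7/2$.*

*Proof.* At any point, each grid contributes at most one term. Hence $\|\phi\|_\infty\le2Z^{-6}$, and both derivatives are at most $C\sqrt m\,d^4Z^{-7}$. This gives (i), and (ii) is immediate.

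Each of the $d$ coordinates of $y$ is at distance less than $\frac1{2(d+1)}$ from the cell walls of at most one grid. So for one of the $d+1$ grids, some $\xi_{\gamma,i}$ has coefficient $1$. This gives (iii). ∎

Next we define the cross-section of the valley. Let $H(w)=\mathbb E\|w+\sigma\eta\|_\infty$ on $\mathbb R^m$, where the coordinates of $\eta$ are independent with a fixed smooth even density supported in $[-1,1]$. The function $H$ is smooth, convex and $1$-Lipschitz, and
$$\|w\|_\infty\le H(w)\le\|w\|_\infty+\sigma,\qquad\|\nabla^2H\|\le Cm/\sigma .$$
Call a coordinate $i$ *active* at $w$ if $|w_i|\ge\|w\|_\infty-3\sigma$. If $I$ contains all coordinates active at $w$, then
$$H(w')=\mathbb E\max_{i\in I}|w'_i+\sigma\eta_i|\quad\text{for all }w'\text{ near }w.\tag{6}$$

For $v,\theta\in\mathbb R^m$, write $w=v-\theta$ and $a=\frac12\|v-\theta\|^2-\frac12\|v\|^2$. With a large absolute constant $R_0$, put
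$$\Psi(v,\theta)=\zeta(v/R_0)\left[a+6\sigma\,\omega\!\left(\frac{H(w)-a}{6\sigma}\right)\right].$$

**Lemma B.2.** *Let $\|\theta\|_1\le\frac12$ and $\|\theta\|^2\le\sigma$. Then:*

*(i) $\Psi=a+\frac92\sigma$ if $\|w\|_\infty\le\sigma$, and $\Psi=\zeta(v/R_0)H(w)$ if $\|w\|_\infty\ge12\sigma$;*

*(ii) $\nabla^2_{vv}\Psi\succeq-\frac12I$, and the first two derivatives of $\Psi$ in $(v,\theta)$ have norms at most $Z^{12}$.*

*Proof.* Since $-a=\langle\theta,w\rangle+\frac12\|\theta\|^2$, we have
$$\tfrac12\|w\|_\infty\le H(w)-a\le\tfrac32\|w\|_\infty+\tfrac32\sigma .$$
Also, $\|w\|_\infty\le12\sigma$ implies $\|v\|\le1$. This proves (i).

The bracket is convex in $v$, because $a$ is affine in $v$. Where $\zeta(v/R_0)$ varies, the bracket equals $H(w)$, which is $1$-Lipschitz and at most $3R_0$. So the cutoff contributes $\mathcal O(1/R_0)$ to $\nabla^2_{vv}\Psi$, and this is at most $\frac12$ for large $R_0$. The chain rule bounds the first two derivatives by $Cm/\sigma\le Z^{12}$. ∎

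Take independent copies $\phi^0,\dots,\phi^{Z-1}$ of $\phi$. For $y\in\mathbb R^d$ and $u\in\mathbb R^m$, define
$$\theta_j(y)=\phi^j(y/\ell_j),\qquad\Phi_j=\sum_{i<j}r_i\theta_i,\qquad v_j=\frac{u-\Phi_j(y)}{r_j},\qquad w_j=v_j-\theta_j(y)=\frac{u-\Phi_{j+1}(y)}{r_j},$$
$$V(y,u)=\tfrac12\|u\|^2+\sum_{j=0}^{Z-1}r_j^2\,\Psi\bigl(v_j,\theta_j(y)\bigr).\tag{7}$$
The *depth* of $(y,u)$ is the least $j<Z$ with $\|w_j\|_\infty>12\sigma$, or $Z$ if there is no such $j$.

**Lemma B.3.** *Every realization of $V$ has the following properties.*

*(i) $\frac12I\preceq\nabla^2_{uu}V\preceq(1+Z^{12})I$, $\ \|\nabla^2_{uy}V\|\le\frac18$ and $\|\nabla^2_{yy}V\|\le\frac18$.*

*(ii) $V(y,\cdot)$ is minimized at $\Phi_Z(y)$, and its minimum does not depend on $y$. Moreover, $\|\nabla_yV\|\le\frac14\|\nabla_uV\|$.*

*(iii) At a point of depth $j<Z$, we have $\|\nabla_uV\|\ge Z^{-25}\ell_j$. Near that point, summand $j$ of (7) equals $r_j^2\zeta(v_j/R_0)H(w_j)$, and all later summands vanish.*

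*Proof.* Fix $y$ and put $\mathsf B_j=\{u:\|v_j\|\le2R_0\}$ and $\mathsf C_j=\{u:\|w_j\|_\infty<\sigma\}$. Since $w_j=Z^{-11}v_{j+1}$, we have $\mathsf B_{j+1}\subset\mathsf C_j\subset\mathsf B_j$.

(i) Summand $j$ vanishes outside $\mathsf B_j$ and is affine in $u$ on $\mathsf C_j$. So at most one summand has a nonzero $uu$-Hessian, which gives the first bound.

Lemma B.1 gives $\|\Phi_j'\|\le Zs$ and $\|\Phi_j''\|\le\sum_{i<j}s^2/r_i\le s^2/r_j$. Hence the map $y\mapsto(v_j,\theta_j)$ has first derivative at most $2Zs/r_j$ and second derivative at most $2s^2/r_j^2$. Each summand therefore has $uy$-Hessian at most $2Z^{13}s=2Z^{-2}$ and $yy$-Hessian at most $6Z^{14}s^2$. Summing $Z$ terms gives the other two bounds.

(ii) On $\mathsf C_j$, summand $j$ equals
$$\tfrac12\|u-\Phi_{j+1}\|^2-\tfrac12\|u-\Phi_j\|^2+\tfrac92\sigma r_j^2 .$$
The point $\Phi_Z(y)$ belongs to every $\mathsf C_j$. Near the graph of $\Phi_Z$, the sum (7) thus telescopes to $\frac12\|u-\Phi_Z(y)\|^2$ plus a constant. So $V$ is constant and $\nabla V=0$ on that graph. Now (i) gives
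$$\|\nabla_uV\|\ge\tfrac12\|u-\Phi_Z\|,\qquad\|\nabla_yV\|\le\tfrac18\|u-\Phi_Z\| .$$

(iii) Since $\Phi_Z\in\mathsf C_j$, we have $\|u-\Phi_Z\|\ge11\sigma r_j$. Hence $\|\nabla_uV\|\ge\sigma r_j=Z^{-25}\ell_j$. The local formula follows from Lemma B.2(i) and the inclusions above. ∎

## Appendix C. Simulation and lower bounds: missing proofs

**Lemma C.1.** *Fix $h$, its oracle, and the random seed of $\mathcal A$. Let $T=N_0+N_1\le Z$, and run Algorithm 1 with both stopping rules disabled. With probability at least $1-1/Z$ over $V$, it creates at most $5T/m$ anchors.*

*Proof.* Assume $T\ge1$ and pad the run to exactly $T$ calls. Write call $t$, of either kind, as $(y_t,u_t)$ with $u_t=Kz_t$, and let $j_t$ be its depth.

**Exposures.** We record which random variables the replies use. Coordinate $i$ is *old* at call $t$ and level $j$ if it was exposed at level $j$ by an earlier call $t'$ with $\|y_t-y_{t'}\|_\infty\le\ell_j$. Call $t$ *exposes*:

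- all coordinates at the levels $j<j_t$;
- at level $j_t$, if $j_t<Z$, the old coordinates and the coordinates active at $w_{j_t}$.

Exposing $i$ at level $j$ reveals the variables $\xi^j_{\gamma,i}$ with $\|y_t/\ell_j-\gamma\|_\infty<\frac12$. An exposure is *fresh* if the coordinate is not old. In that case none of these variables has been revealed before. Let $X$ be the total number of fresh exposures.

By Lemma B.1(ii), Lemma B.3(iii) and (6), the value and gradient of $V$ at call $t$ are determined by the point, its depth, the exposed coordinates and the revealed variables. The same data and the past history determine the reply of Algorithm 1.

**There are at most $X/m$ anchors.** Suppose call $t$ creates an anchor at depth $j+1$. It exposes all $m$ coordinates at level $j$. Trace each coordinate back through old exposures to a fresh one, made at level $j$ by a call $t'$ with $\|y_t-y_{t'}\|_\infty\le Z\ell_j$. Assign these $m$ fresh exposures to the anchor.

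Anchors created at the same depth $j+1$ are more than $2Z\ell_j$ apart in the maximum norm. Anchors created at different depths use different levels. So the assigned sets are disjoint.

**A moment bound for $X$.** Let $S_t$ be the set of coordinates freshly exposed by call $t$ at level $j_t$, with $S_t=\emptyset$ if $j_t=Z$. Call $(j_t,S_t)_{t\le T}$ the *pattern* of the run. Conditioning on the pattern would bias the unrevealed variables, so we sum over patterns instead.

Fix a pattern $\pi$. Define the *forced run* by taking $j_t$ and $S_t$ from $\pi$. It exposes all coordinates below level $j_t$. At level $j_t$ it exposes $S_t$ and the old coordinates. It computes each reply by the local formula of Lemma B.3(iii) and (6), with $I$ the exposed set. We declare the forced run failed if an element of $S_t$ is old, or if $j_t<Z$ and $I$ is empty.

The forced run uses only revealed variables, so the unrevealed ones remain independent with their original law. Within each call, make the exposures one at a time, in increasing order of level. When level $j$ is reached, $v_j$ is already determined. By Lemma B.1(iii), at a fresh exposure the number $w_{j,i}$ has conditional density at most $Z^7/2$.

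Attach the following tests to the fresh exposures.

- At a level $j<j_t$, require $|w_{j,i}|\le12\sigma$.
- For each $i\in S_t$ other than the first element $i_0$, require $\bigl||w_{j_t,i}|-|w_{j_t,i_0}|\bigr|\le3\sigma$.

Each test confines $w_{j,i}$ to a previously determined set of length at most $24\sigma$. It therefore passes with conditional probability at most $\beta=12Z^{-3}$.

If the true run has pattern $\pi$, induction on $t$ shows that it coincides with the forced run, that the forced run does not fail, and that all tests pass. Give each fresh exposure the weight $Z$ and take conditional expectations successively. An exposure at a level $j<j_t$ contributes a factor at most $Z\beta\le1$. Hence
$$\mathbb E\bigl[Z^X\,\mathbf 1\{\text{the pattern is }\pi\}\bigr]\le\prod_{t:\,S_t\ne\emptyset}Z^{|S_t|}\beta^{|S_t|-1}.$$
Since $mZ\beta\le\frac12$, summing over patterns gives
$$\mathbb E\,Z^X\le\Bigl[(Z+1)\Bigl(1+\sum_{b\ge1}m^bZ^b\beta^{b-1}\Bigr)\Bigr]^T\le(3Z^3)^T .$$
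By Markov's inequality, $\mathbb P(X>5T)\le(3/Z^2)^T\le1/Z$. ∎

*Proof of Theorem 3.1.* **The objective.** By Lemma B.3(i), the function $\frac12\|y\|^2+V(y,u)$ has Hessian at least $\frac14I$. Since $K\ge1$, the function $f$ in (4) is $\frac14$-strongly convex. Its smoothness constant is at most
$$\kappa+8\kappa/\alpha+K^2(Z^{12}+2)\le Z^{91}\kappa^2/\alpha^2 .$$
Let $y^*$ minimize $h$. By Lemma B.3(ii), the minimizer of $f$ is $(y^*,\Phi_Z(y^*)/K)$, which has norm at most $2$, and
$$f(y,z)-f^*\ge h(y)-h^* .\tag{8}$$
So $f(2\,\cdot)\in\mathcal F(d+m,Z^{92}\kappa^2/\alpha^2)$. This rescaling preserves relative errors and objective gaps, and we suppress it, as in Algorithm 1.

**Two bounds on the gradient.** Let $\Pi(y)=\frac{4\kappa}{\alpha}(\|y\|-2)_+^2$. Its gradient is a nonnegative multiple of $y$ and vanishes for $\|y\|\le2$. For $\|y\|>2$, convexity of $h$ gives
$$\langle\nabla h(y),y\rangle\ge\langle\nabla h(y),y^*\rangle\ge-\tfrac12\|\nabla h(y)\|\,\|y\|.$$
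Consequently $\|\nabla h+\nabla\Pi\|^2\ge\frac34\max\{\|\nabla h\|,\|\nabla\Pi\|\}^2$ everywhere. Lemma B.3(ii) gives $\|\nabla h+\nabla\Pi\|\le\|\nabla_yf\|+\|\nabla_yV\|\le\frac54\|\nabla f\|$. Therefore
$$\max\{\|\nabla h\|,\|\nabla\Pi\|\}\le2\|\nabla f\|.\tag{9}$$
At depth $j<Z$, Lemma B.3(iii) gives
$$\alpha\|\nabla f\|\ge\alpha K\|\nabla_uV\|\ge Z^{14}\kappa\ell_j.\tag{10}$$

**The replies are admissible.** The error of a reply is $\|g-\nabla h(y)\|$.

At depth $0$ this error is at most $\kappa(\|y\|+1)$. If $\|y\|\le3$, it is at most $\alpha\|\nabla f\|$ by (10). If $\|y\|>3$, it is at most $4\kappa(\|y\|-2)=\frac\alpha2\|\nabla\Pi\|\le\alpha\|\nabla f\|$ by (9).

At depth $j\ge1$, let $y'$ be the anchor used, possibly $y$ itself. Then $\|y-y'\|\le Z^2\ell_{j-1}$, so
$$\|\nabla h(y)-\nabla h(y')\|\le\Delta:=\kappa Z^{13}\ell_j .$$
By (9), the error is at most
$$\tfrac\alpha8\|\nabla h(y')\|+\Delta\le\tfrac\alpha4\|\nabla f\|+2\Delta .$$
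It remains to show that $\Delta\le\frac\alpha4\|\nabla f\|$. For $j<Z$ this follows from (10).

For $j=Z$, the condition $Z\ge\ln(\kappa/(\alpha\varepsilon))$ gives $\Delta\le\alpha\sqrt\varepsilon/16$. The algorithm has not stopped, so the stored vector has norm greater than $\sqrt\varepsilon$, and $\|\nabla h(y')\|\ge\frac89\sqrt\varepsilon$. Thus $\|\nabla h(y)\|\ge\frac12\sqrt\varepsilon$, and (9) yields $\|\nabla f\|\ge\frac14\sqrt\varepsilon$, as required.

**Success probability.** Fix $V$. Answer calls as in Algorithm 1, but never give up, and switch to exact gradients if the test $\|g\|\le\sqrt\varepsilon$ fires. This is an adaptive oracle for $f$ with error $\alpha$, so $\mathcal A$ succeeds against it with probability at least $p$.

If the test fires, the output of Algorithm 1 is correct by (5). Otherwise, by (8), Algorithm 1 can fail only if $\mathcal A$ fails or the anchor limit is exceeded. By Lemma C.1, the latter has probability at most $1/Z$. The numbers of calls follow from the description of the algorithm. ∎

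*Proof of Theorem 2.1.* Normalize $x^0=0$ and $\mu=R=1$, and restrict to oracles with $\delta=0$. We may assume $N_0+N_1\le n^{k+1}\mathcal L$, since otherwise the claim is immediate. Put
$$Z=\lceil(n\mathcal L)^{k+2}\rceil,\qquad d=\lfloor n/(k+1)\rfloor,$$
$$\alpha_i=8^{i-k}\frac{\alpha}{150nZ},\qquad\kappa_0=C_0d^2,\qquad\kappa_i=\frac{Z^{92}\kappa_{i-1}^2}{\alpha_i^2}.$$
Solving the recursion gives, for suitable $C_k$ and $n_k$,
$$\kappa_k\le(n\mathcal L)^{2C_k}\alpha^{-2(2^k-1)}\le\kappa .$$
For $k=1$ we have $\alpha\sqrt{\kappa_1}=\mathcal O(n^3Z^{47})$, so $C_1=145$ suffices.

Lemma A.2 gives a method for $\mathcal F(n,\kappa_k)$ that succeeds with probability $3/5$ for adaptive oracles with error $\alpha_k$. Apply Theorem 3.1 $k$ times, removing at least $d$ variables each time and ending in dimension $d$. Its hypotheses hold at each step. Indeed, both budgets remain at most $Z/2$, and $\ln(\kappa_{i-1}/(\alpha_i\varepsilon))\le\ln(\kappa/\varepsilon)\le Z$.

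We obtain a method for $\mathcal F(d,\kappa_0)$ with success probability at least $3/5-k/Z\ge1/2$. It makes $N_0$ value calls and at most
$$N_0\sum_{i=1}^k(5/d)^i+(5/d)^kN_1\le10N_0/d+(5/d)^kN_1$$
gradient calls. Lemmas A.1 and A.4 now give
$$12N_0+\frac{2\cdot5^kN_1}{d^{k-1}}\ge c\,d^2\left(1+\frac{\ln(1/\varepsilon)}{\ln d}\right).$$
Since $n/(2k+2)\le d\le n$, the theorem follows. ∎

*Proof of Theorem 2.2.* The condition $\varepsilon\le\mu R^2/\kappa$ gives $1+\ln(\mu R^2/\varepsilon)\ge\mathcal L/2$. Apply Theorem 2.1 with $k=1$ and Theorem 4.1(a). ∎

*Proof of Theorem 2.3.* Put $r=\min\{R,\ \delta/(C_0\mu n^2)\}$. For $h$ as in Lemma A.4 with $d=n$, let $f(x)=\mu r^2h((x-x^0)/r)$. The map $\widetilde\nabla f(x)=32\mu(x-x^0)$ has error at most $\delta$ and does not depend on $h$, so gradient calls carry no information. Apply Lemma A.4 with accuracy $\varepsilon/(\mu r^2)$. ∎

## Appendix D. Cutting-plane methods: missing proofs

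**Lemma D.1.** *Assume (2), (3) and $\alpha\sqrt\kappa\le\frac12$. Suppose the minimizer $x^*$ lies in a known ball of radius $R$, and let $0<r\le R$. Without knowing $\delta$, one can find in $\mathcal O(n\ln(2R/r))$ calls a point with*
$$f(x)-f^*\le9\delta^2/\mu+36Lr^2 .$$

*Proof.* Start from the concentric ball of radius $2R$. Query the value and $g=\widetilde\nabla f(x)$ at the centroid $x$ of the current body. Keep the part where $\langle g,\cdot-x\rangle\le0$, and stop if $g=0$. By Grünbaum's theorem [14], each cut leaves at most a fraction $1-1/e$ of the volume. So within $\mathcal O(n\ln(2R/r))$ steps there are a query $x$ and a point $x'$ with $\|x'-x^*\|\le r$ and $\langle g,x'-x\rangle\ge0$.

Put $S=\langle\nabla f(x),x-x^*\rangle$. Then $\|\nabla f(x)\|^2\le LS$, $\mu\|x-x^*\|^2\le S$ and $f(x)-f^*\le S$. With $b=\delta/\sqrt\mu+2r\sqrt L$, we get
$$S\le(\alpha\|\nabla f(x)\|+\delta)(\|x-x^*\|+r)+r\|\nabla f(x)\|\le\tfrac12S+b\sqrt S+\tfrac18b^2 .$$
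Hence $S\le\frac92b^2\le9\delta^2/\mu+36Lr^2$. Return the query with the least value. ∎

*Proof of Theorem 4.1.* Part (b) is Lemma D.1 with $r^2=\varepsilon/(72L)$. Part (a) follows by applying (b) to forward differences with absolute error at most $\sqrt{\mu\varepsilon/18}$.

For (c), we may assume $\alpha\sqrt\kappa>\frac12$. Put $\lambda=8\alpha^2L\in[2\mu,L]$. For a given $y$, let
$$F(x)=f(x)+\tfrac\lambda2\|x-y\|^2,$$
let $x_y$ be its minimizer, and let $M(y)=F(x_y)$. The Moreau envelope $M$ is $\lambda$-smooth and $\mu/2$-strongly convex. It has the same minimizer and minimum as $f$, and $\nabla M(y)=\lambda(y-x_y)$.

As in [1, Lemma B.3], strong convexity gives $\|\nabla F(x)-\lambda(x-x_y)\|\le\|\nabla F(x)\|$. Hence $\|\nabla f(x)\|\le\|\nabla F(x)\|+\|\nabla M(y)\|$. So $\widetilde\nabla f(x)+\lambda(x-y)$ satisfies (3) for $F$, with relative error $\alpha$ and absolute error
$$\delta_y=\alpha\|\nabla M(y)\|+\delta .$$

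The computable radius $R_y=(\|\widetilde\nabla f(y)\|+\delta)/((1-\alpha)\lambda)$ satisfies $\|y-x_y\|\le R_y$. If $R_y=0$, then $x_y=y$. Otherwise, since $\|\nabla f(y)\|\le2L\|y-x_y\|$, we have
$$\alpha^3\lambda R_y\le\alpha^3\bigl(4L\|y-x_y\|+3\delta\bigr)\le\delta_y .$$
The function $F$ is $\lambda$-strongly convex and $2L$-smooth, and $\alpha\sqrt{2L/\lambda}=\frac12$. Lemma D.1 with $r=\alpha^4R_y$ therefore gives, in $\mathcal O(n\ln(1/\alpha))=\mathcal O(n\mathcal L)$ calls, a point $x$ with
$$F(x)-M(y)\le18\delta_y^2/\lambda,\qquad\lambda\|x-x_y\|\le6\delta_y.\tag{11}$$
Thus $\lambda(y-x)$ is an inexact gradient of $M$ with errors $(6\alpha,6\delta)$.

We now use [1, Theorem 3.2]. Under (2) and (3) with $\alpha\le1/3$ and known $L$, it states that $N$ gradient calls of CE-AIGM give
$$f(x^N)-f^*\le\exp\left(-\frac{N}{250\max\{\sqrt\kappa,\,9\alpha^2\kappa\}}\right)\left(f(x^0)-f^*+\frac{\mu R^2}4\right)+\frac{57\delta^2}\mu .$$
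No function values are needed in this case.

Apply this result to $M$, whose condition number is at most $16\alpha^2\kappa$. Since $6\alpha\le1/3$ and $\alpha^4\kappa\le1$, after $\mathcal O((1+\alpha\sqrt\kappa)\mathcal L)$ steps we reach a point $y$ with $M(y)-f^*\le\varepsilon/4+\mathcal O(\delta^2/\mu)$.

Finally, compute $x$ as in (11) for this $y$. Using $\|\nabla M(y)\|^2\le2\lambda(M(y)-f^*)$, we obtain
$$f(x)-f^*\le F(x)-f^*\le(1+72\alpha^2)(M(y)-f^*)+18\delta^2/\mu\le\varepsilon,$$
provided the constant in $\varepsilon\ge C\delta^2/\mu$ is large enough. ∎
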